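# Near-Minimax Entropy Estimation with High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential entropy (DE) is often estimated by fitting $M$ Gaussians with full covariances to $N$ samples in $\mathbb R^d$ and reporting the cross-entropy. On held-out data, the worst-case bias of this approach is at least of order $r=Md^2/N$. We show that for $r\ge1$ this cost can be reduced to $\sqrt r$, up to logarithms, by adding an explicit correction to the training loss. The resulting estimator, WHET, is differentiable. Its guarantee holds for every density with finite second moments and finite variance of the log-density. The only other error terms are the Monte Carlo error and the approximation error of a mixture whose components each receive at least a constant times $d+\log M$ samples.

We then determine, up to logarithmic factors, the minimax error for the DE of a well-conditioned mixture with weights at least $24d/N$. For $M\ge2$, $d\ge C\log^4M$ and $N\ge48Md$, it is $\min\{r,\sqrt r\}+d/\sqrt N$. In particular, constant accuracy takes about $Md^2$ samples, as many as learning the density. The guarantees are statistical, and we do not give a polynomial-time algorithm that attains them.

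## 1 Introduction

Entropy terms appear in many training objectives, and their estimators have to be differentiable in the data. A common solution is to fit a density model and use its log-loss. KNIFE (Pichler et al., 2022) does this with a Gaussian mixture whose weights, means and covariances are all learned. The confidence bound in that work covers only the Parzen–Rosenblatt special case, and a bound for the learned estimator is left open.

Such a mixture has about $Md^2$ parameters, which can far exceed the sample size. One experiment of Pichler et al. uses $M=128$, $d=64$ and 25,600 samples, so that $Md^2/N\approx20$. At this ratio one cannot in general learn the density accurately. However, the entropy is a single number, and it might be cheaper to estimate. We ask how accurately it can be estimated, and when fitting the density is the right way to do so.

### 1.1 Contributions

Write $r=Md^2/N$.

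1. **A square-root bound for general sources.** We introduce a **W**ishart-corrected **H**ard-assignment **E**n**T**ropy estimator, WHET. Let the source have finite second moments and finite variance of the log-density. We prove that the corrected training loss bounds the DE from above, up to $\sqrt r$, logarithms and Monte Carlo error. This holds simultaneously for all partitions of the sample into at most $M$ cells of at least $12d$ points. The best partition competes with the population loss of any mixture whose components are sufficiently populated (Theorem 2).

2. **A bound for KNIFE.** If the source is a mixture of $M$ Gaussians with bounded covariance spectra, the constrained minimum of the KNIFE loss is within $r$ times a logarithm of the oracle estimate (Theorem 3).

3. **Minimax rates.** Let $M\ge2$, $d\ge C\log^4M$ and $N\ge48Md$. For well-conditioned mixtures with weights at least $24d/N$, the two bounds are optimal up to logarithms: WHET for $r\ge1$ and KNIFE for $r\le1$. If lighter and ill-conditioned components are allowed, KNIFE is optimal up to constants throughout this range (Theorem 4).

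### 1.2 Existing Methods and Related Works

**DE estimation.** Minimax rates over Lipschitz balls deteriorate exponentially with the dimension (Han et al., 2020). For one Gaussian, the bias-corrected log-determinant (Ahmed & Gokhale, 1989) has the optimal error $\sqrt{d/N}$ when $N\ge2d$ (Cai et al., 2015). For Gaussian location mixtures, root-$N$ rates are known in fixed dimension (Goldfeld et al., 2020; Ghosh et al., 2026). We know of no earlier minimax rate in $M$ and $d$ for mixtures with unknown covariances.

**Mixture-based DE estimation.** Cross-entropy estimators were developed by Schraudolph (2004), McAllester & Stratos (2020), Pichler et al. (2022) and Robin & Scrucca (2023). Nilsson et al. (2024) observe that KNIFE overfits as $M$ grows. Learning the mixture to constant total variation error takes $Md^2$ samples, up to logarithms (Ashtiani et al., 2020). WHET combines the determinant clustering criterion of Scott & Symons (1971) with the Gaussian bias correction. What is new is that the correction remains valid after the partition is optimized, and for non-Gaussian data.

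**Proof techniques.** Theorem 2 uses a rearrangement inequality of Paouris & Pivovarov (2012; 2017). Theorem 3 is a standard likelihood-ratio covering argument, as in Wong & Shen (1995). Our main lower bound applies moment matching (Lepski et al., 1999; Wu & Yang, 2016) to a new pair of covariance perturbations.

## 2 WHET

We first quantify the cost of scoring a fitted density, and then show how to reduce it. Logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change.

### 2.1 Limitations of Cross-Entropy Estimators

Let $X$ have density $p$ on $\mathbb R^d$ and finite second moments. Assume $\mathbb E\log^2p(X)<\infty$, and put
$$h(X)=-\mathbb E\log p(X),\qquad V=\operatorname{Var}\log p(X).$$
Given i.i.d. samples $\mathcal D=(x_1,\dots,x_N)$, the oracle estimate
$$\hat h_{\rm Oracle}=-\frac1N\sum_{i=1}^N\log p(x_i)$$
has mean $h(X)$ and variance $V/N$. Let $\kappa_A$ be the centered Gaussian density with covariance $A$. KNIFE uses
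$$\hat p(x;\theta)=\sum_{m=1}^Mu_m\kappa_{A_m}(x-b_m),\qquad \hat h_{\rm KNIFE}(\mathcal D;\theta)=-\frac1N\sum_{i=1}^N\log\hat p(x_i;\theta).$$

For $\rho\ge2$, let $\Theta(\rho)$ be the set of parameters with $\rho^{-1}I\preceq A_m\preceq\rho I$ and arbitrary means. Let $\mathcal G(\rho)$ be the corresponding class of densities. Let $\mathcal G^+(\rho)$ be the subclass in which every nonzero weight is at least $24d/N$. Our lower bounds assume
$$M\ge2,\qquad d\ge C_0\log^4M,\qquad N\ge48Md,\tag{H}$$
where $C_0$ is a sufficiently large universal constant.

If a fitted density $\hat q$ is scored on fresh data, the bias of the DE estimate is $\mathbb E\,D_{\rm KL}(p\|\hat q)$. A standard information argument shows that no choice of model or training method makes it smaller than order $r$.

**Proposition 1.** *Under (H), every density estimator $\hat q$ based on $N$ samples satisfies*
$$\sup_{p\in\mathcal G^+(2)}\mathbb E\,D_{\rm KL}(p\|\hat q)\ge cr.$$

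The proof is in Appendix C.

### 2.2 WHET Estimator

For a set of $n>d$ points with mean $\bar x$, let $S=\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ be its scatter matrix. Let $W_n$ be the scatter matrix of $n$ independent standard Gaussian vectors. Define
$$\hat g=\tfrac12\log\det(2\pi eS)-\tfrac12\mathbb E\log\det W_n=\tfrac12\log\det(2\pi eS/n)+\beta(n),\tag{1}$$
where, with $\psi$ the digamma function,
$$\beta(n)=\frac12\sum_{k=1}^d\Big[\log\frac n2-\psi\Big(\frac{n-k}2\Big)\Big].$$
Thus $\hat g$ is the training loss of the best single Gaussian plus a correction. For $n\gg d$, the correction is about $d(d+3)/(4n)$.

A labeling $z\in\{1,\dots,M\}^N$ divides the sample into cells of sizes $n_1,\dots,n_M$. Call $z$ *admissible* if every nonempty cell has at least $12d$ points, and let $\mathcal Z$ be the set of admissible labelings. Let $\hat g_m$ be (1) computed on cell $m$, and set
$$\hat H(z)=\sum_{m:\,n_m>0}\frac{n_m}N\hat g_m,\qquad
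\hat h_{\rm WHET}=-\frac1N\log\Big(\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}e^{-N\hat H(z)}\Big).$$
Both are smooth functions of data in general position. Moreover,
$$\min_z\hat H(z)\le\hat h_{\rm WHET}\le\min_z\hat H(z)+\log M.\tag{2}$$

**Learning step.** Learning consists of searching for a labeling with small $\hat H(z)$. One evaluation takes $O(Nd^2)$ operations. Part (a) of the next theorem holds whichever search method is used.

### 2.3 Convergence Analysis

**Theorem 2.** *Let $p$ be any density with finite second moments and $\mathbb E\log^2p(X)<\infty$. Let $N\ge12d$, $\delta\in(0,1)$ and $\Lambda=\log(6Md/\delta)$.*

*(a) With probability at least $1-\delta$, every admissible $z$ satisfies*
$$\hat H(z)\ge\hat h_{\rm Oracle}-\varepsilon,\qquad \varepsilon=5\sqrt{r\Lambda}+4\Lambda+\tfrac12\log(1+V).$$

*(b) Fix $\theta$, and let $\pi_m=\mathbb E[u_m\kappa_{A_m}(X-b_m)/\hat p(X;\theta)]$. Suppose that the smallest nonzero $\pi_m$, denoted $\pi_{\min}$, is at least $24\max\{d,\Lambda\}/N$. Put $\eta=\sqrt{3\Lambda/(N\pi_{\min})}<1$. With probability at least $1-\delta$,*
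$$\min_{z\in\mathcal Z}\hat H(z)\le h(X)+(1+\eta)D_{\rm KL}\big(p\|\hat p(\cdot\,;\theta)\big)+\Lambda+\sqrt{\frac{2V}{N\delta}}.$$

For $\theta$ as in (b), combining both parts with (2) and Chebyshev's inequality gives
$$|\hat h_{\rm WHET}-h(X)|\le(1+\eta)D_{\rm KL}\big(p\|\hat p(\cdot\,;\theta)\big)+\varepsilon+\sqrt{\frac{2V}{N\delta}}\tag{3}$$
with probability at least $1-3\delta$. No smoothness, support or condition-number assumption is needed. If $p=\hat p(\cdot\,;\theta)$, then $\pi_m=u_m$ and the first term vanishes.

Part (a) also applies to a KNIFE model trained on $\mathcal D$. Assign each sample to a kernel that maximizes $\kappa_{A_m}(x_i-b_m)$. The mixture density at $x_i$ is at most this maximum. On the event in (a), every $\theta$ whose induced labeling is admissible therefore satisfies
$$\hat h_{\rm KNIFE}(\mathcal D;\theta)+\sum_{m:\,n_m>0}\frac{n_m}N\beta(n_m)\ge\hat h_{\rm Oracle}-\varepsilon.$$

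The logarithmic terms in $\varepsilon$ do not vanish as $N\to\infty$, so WHET is intended for $r\ge1$. For small $r$ we use KNIFE itself.

**Theorem 3.** *Let $p\in\mathcal G(\rho)$, $N\ge Md$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$0\le\hat h_{\rm Oracle}-\inf_{\theta\in\Theta(\rho)}\hat h_{\rm KNIFE}(\mathcal D;\theta)\le Cr\log(N\rho/\delta).$$

The two theorems are proved in Appendices A and B.

### 2.4 Estimating Mutual Information

Suppose a stochastic encoder produces $Z$ from $X$, the value $h(Z|X)$ is known, and $Z$ satisfies the assumptions of Theorem 2. Part (a) then bounds $I(X;Z)$ by $\hat H(z)-h(Z|X)$, up to $\varepsilon$ and the oracle error, without held-out data.

Suppose instead that the joint law of $(X,Y)$ lies in $\mathcal G^+(\rho)$ and (H) holds. Both marginals are mixtures with the same weights and spectral bounds. Applying Theorems 2 and 3 to the three terms of $I(X;Y)=h(X)+h(Y)-h(X,Y)$ extends the upper bound of Theorem 4(a) below to mutual information.

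## 3 Minimax Rates

For a class $\mathcal F$ of densities, define
$$\mathcal R(\mathcal F)=\inf\Big\{t:\ \text{some estimator }\hat h(\mathcal D)\text{ satisfies }\sup_{p\in\mathcal F}\mathbb P\big(|\hat h-h(X)|>t\big)\le\tfrac14\Big\}.$$

**Theorem 4.** *Assume (H) and $\rho\ge2$.*

*(a) For mixtures whose nonzero weights are at least $24d/N$,*
$$c\Big[\min\Big\{\frac r{\log^4M},\frac{\sqrt r}{\log^2M}\Big\}+\frac{d\log\rho}{\sqrt N}\Big]\le\mathcal R(\mathcal G^+(\rho))\le C\Big[\min\{r,\sqrt r\}\log(N\rho)+\frac{d\log\rho}{\sqrt N}\Big].$$

*(b) For unrestricted weights and $\rho\ge N^4$,*
$$c\Big(r+\frac d{\sqrt N}\Big)\log\rho\le\mathcal R(\mathcal G(\rho))\le C\Big(r+\frac d{\sqrt N}\Big)\log\rho.$$

For fixed $\rho$, and ignoring logarithms, part (a) has three regimes.

| Sample size | Minimax error | Attained by |
|---|---|---|
| $Md\lesssim N\lesssim Md^2$ | $d\sqrt{M/N}$ | WHET |
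| $Md^2\lesssim N\lesssim M^2d^2$ | $Md^2/N$ | KNIFE |
| $N\gtrsim M^2d^2$ | $d/\sqrt N$ | KNIFE |

Part (b) shows that the square-root bound needs some condition on the weights when the conditioning is arbitrary.

The difficulty in (a) comes from the missing labels. A cluster of $n$ points may come from two Gaussians with covariances $I\pm\sqrt a\,\Delta$, where $\Delta$ is a random symmetric orthogonal matrix. This split lowers the entropy by about $ad/4$, yet it cannot be reliably detected when $a\le c/\sqrt n$. An estimator could still pool weak evidence across clusters. To prevent this, we cancel the first-order evidence with a scalar perturbation that barely changes the entropy, and we cancel higher orders by moment matching. The proof is in Appendix C.

## 4 Concluding Remarks

Under the assumptions of Theorem 4(a), fitting the mixture is a nearly optimal way to estimate its entropy once there are as many samples as parameters. With fewer samples, held-out cross-entropy is quadratically worse than necessary, and a corrected training loss closes the gap up to logarithms.

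The logarithmic factors in Theorem 4(a) do not match. For $r>1$, we have not determined the rate for well-conditioned mixtures with very light components. The two-sided guarantees for both estimators also require a global search, and we do not know whether these rates can be attained in polynomial time.

# Appendix

## A Bounding the Error of WHET

We use three known facts.

**(F1) Rearrangement** (Paouris & Pivovarov, 2012; 2017). Let $X_1,\dots,X_n$ be independent vectors in $\mathbb R^d$ with bounded densities. Let $X_1^*,\dots,X_n^*$ be independent, with the symmetric decreasing rearrangements of these densities. For every compact convex $K\subset\mathbb R^n$ and $t\ge0$,
$$\mathbb P\big(\operatorname{vol}([X_1\cdots X_n]K)\le t\big)\le\mathbb P\big(\operatorname{vol}([X_1^*\cdots X_n^*]K)\le t\big).$$

**(F2) A Grassmannian integral** (Furstenberg & Tzkoni, 1971; Chikuse, 1990). Let $U$ be a uniformly random $d\times k$ matrix with orthonormal rows. For every positive definite $k\times k$ matrix $B$,
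$$\mathbb E\det(UBU^\top)^{-k/2}=(\det B)^{-d/2}.$$

**(F3) Bartlett's decomposition.** The variable $\det W_n$ is distributed as a product of independent $\chi^2_{n-k}$ variables, $k=1,\dots,d$.

We prove Theorem 2 through three lemmas. The first shows that unequal scales cannot increase certain negative moments of the determinant.

**Lemma 5.** *Let $x_i\sim\mathcal N(0,\sigma_i^2I)$, $i=1,\dots,n$, be independent, where $n>d$. For $0\le\alpha\le(n-1)/2$,*
$$\mathbb E(\det S)^{-\alpha}\le\Big(\prod_i\sigma_i^2\Big)^{-\alpha d/n}\,\mathbb E(\det W_n)^{-\alpha}.$$

*Proof.* Put $k=n-1$ and $D=\operatorname{diag}(\sigma_i^2)$. Let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$, and put $B=Q^\top DQ$. The complementary minor identity and the AM–GM inequality give
$$\det B=\det D\cdot\frac1n\sum_i\sigma_i^{-2}\ge(\det D)^{k/n}.$$

The matrix $S$ has the law of $GBG^\top$, where $G$ is a standard Gaussian $d\times k$ matrix. Write $G=(GG^\top)^{1/2}U$. Then $U$ is uniform and independent of $GG^\top$, which has the law of $W_n$. Also,
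$$\det(GBG^\top)=\det(GG^\top)\det(UBU^\top).$$
Since $2\alpha/k\le1$, Jensen's inequality and (F2) give
$$\mathbb E\det(UBU^\top)^{-\alpha}\le(\det B)^{-\alpha d/k}\le(\det D)^{-\alpha d/n}.\qquad\square$$

The next lemma is the main estimate. For Gaussian data, $n\hat g$ has variance of order $nd$. In the lemma, the terms of this order cancel exactly and leave order $d^2$.

**Lemma 6.** *Let $n\ge12d$, and let $x_1,\dots,x_n$ be independent and uniform on measurable sets of volumes $v_1,\dots,v_n\in(0,\infty)$. For $0<s\le1/2$,*
$$\log\mathbb E\exp\Big(s\sum_i\log v_i-sn\hat g\Big)\le6d^2s^2+n\log(3\sqrt d).$$

*Proof.* Put $\alpha=sn/2$. The expectation equals
$$\Big(\prod_iv_i^s\Big)(2\pi e)^{-\alpha d}\,e^{\alpha\mathbb E\log\det W_n}\,\mathbb E(\det S)^{-\alpha}.\tag{4}$$

*Reduction to balls.* Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. If $K$ is the unit ball of $\mathbf 1^\perp\subset\mathbb R^n$, then $\operatorname{vol}([x_1\cdots x_n]K)=\omega_d\sqrt{\det S}$. By (F1), we may assume that $x_i$ is uniform on the centered ball of radius $R_i$, where $\omega_dR_i^d=v_i$.

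*Reduction to Gaussians.* Set $\sigma_i^2=R_i^2/((1-s)d)$. The ratio
$$q=\frac{(2\pi e\sigma_i^2)^{d/2}}{v_i}=\Gamma(d/2+1)(2e/d)^{d/2}(1-s)^{-d/2}$$
does not depend on $i$. Stirling's bound gives $q\le3\sqrt d\,(1-s)^{-d/2}$.

On the $i$th ball, the density of $\mathcal N(0,\sigma_i^2I)$ is at least $(2\pi\sigma_i^2)^{-d/2}e^{-(1-s)d/2}$. The uniform density is therefore at most $qe^{-sd/2}$ times this Gaussian density. By Lemma 5, (4) is at most
$$q^{(1-s)n}e^{-snd/2}\,\mathbb Ee^{-\alpha(\log\det W_n-\mathbb E\log\det W_n)}.$$
Define
$$\varphi(s)=s+(1-s)\log(1-s)=\int_0^s\frac{s-u}{1-u}\,du.$$
The logarithm of (4) is then at most
$$n\log(3\sqrt d)-\frac{nd}2\varphi(s)+\log\mathbb Ee^{-\alpha(\log\det W_n-\mathbb E\log\det W_n)}.\tag{5}$$

*Cancellation.* By (F3) and Taylor's formula, the last term of (5) is the sum over $k=1,\dots,d$ of
$$\log\Gamma\Big(\frac{n-k}2-\alpha\Big)-\log\Gamma\Big(\frac{n-k}2\Big)+\alpha\psi\Big(\frac{n-k}2\Big)=\frac{n^2}4\int_0^s(s-u)\,\psi'\Big(\frac{n(1-u)-k}2\Big)du.$$
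We have $\psi'(y)\le1/(y-1)$ for $y>1$. Since $k+2\le3d$ and $n(1-u)\ge n/2\ge6d$,
$$\psi'\Big(\frac{n(1-u)-k}2\Big)\le\frac2{n(1-u)-3d}\le\frac2{n(1-u)}+\frac{48d}{n^2}.$$
Each summand is thus at most $\frac n2\varphi(s)+6ds^2$. Substituting in (5) proves the lemma. $\square$

We now reduce a general density to uniform ones.

**Lemma 7.** *Given $\mathcal D$, draw $y_i$ uniformly from $(0,p(x_i))$, independently, and put $v_i=\operatorname{vol}\{p>y_i\}$. Conditionally on $(y_i)$, the $x_i$ are independent and uniform on sets of volumes $v_i\in(0,\infty)$. Moreover, with probability at least $1-\delta/2$,*
$$\frac1N\sum_i\log v_i\ge\hat h_{\rm Oracle}-\log\big(2\pi\sqrt{1+V}\big)-\frac2N\log\frac2\delta.$$

*Proof.* The pair $(x_i,y_i)$ is uniform under the graph of $p$. This gives the first claim and shows that $y_i$ has density $v(y)=\operatorname{vol}\{p>y\}$. Hence $T_i=\log y_i$ has density $f(t)=e^tv(e^t)$, and
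$$\log v_i=-T_i+\log f(T_i)\ge-\log p(x_i)+\log f(T_i).$$

The variable $T_i$ equals $\log p(x_i)$ minus an independent standard exponential variable. Its variance is therefore $\sigma^2=1+V$. Cauchy–Schwarz with the weight $1+(t-\mathbb ET_i)^2/\sigma^2$ gives
$$\mathbb Ef(T_i)^{-1/2}=\int\sqrt f\le\sqrt{2\pi\sigma}.$$
Apply Markov's inequality to $\prod_if(T_i)^{-1/2}$. $\square$

*Proof of Theorem 2(a).* Condition on $(y_i)$ and fix an admissible $z$. Its cells are independent, so Lemma 6 gives
$$\mathbb P\Big(\frac1N\sum_i\log v_i-\hat H(z)>t\ \Big|\ (y_i)\Big)\le\exp\big(-sNt+6Md^2s^2+N\log(3\sqrt d)\big).$$
Take $t=6rs+\Lambda/s$ and sum over at most $M^N$ labelings. The sum is at most $(3M\sqrt d\,e^{-\Lambda})^N\le\delta/2$.

For $s=\min\{1/2,\sqrt{\Lambda/(6r)}\}$ we have $t\le5\sqrt{r\Lambda}+2\Lambda$. Now apply Lemma 7, and note that $\log(2\pi)+\frac2N\log\frac2\delta\le2\Lambda$. $\square$

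*Proof of Theorem 2(b).* Independently for each sample, draw a label $z_i$ with
$$\mathbb P(z_i=m\mid x_i)=u_m\kappa_{A_m}(x_i-b_m)/\hat p(x_i;\theta).$$
Ignore indices with $\pi_m=0$. Let $p_m$ and $\Sigma_m$ be the density and covariance of $x_i$ given $z_i=m$. Put
$$e_m=-\int p_m\log p,\qquad D_m=D_{\rm KL}\big(p_m\|\kappa_{A_m}(\cdot-b_m)\big).$$
The chain rule gives $D_{\rm KL}(p\|\hat p)=D_{\rm KL}(\pi\|u)+\sum_m\pi_mD_m$. The moment-matched Gaussian minimizes cross-entropy among Gaussians, and $h(p_m)\le e_m$. Therefore
$$\tfrac12\log\det(2\pi e\Sigma_m)\le h(p_m)+D_m\le e_m+D_m.\tag{6}$$

Chernoff's bounds give
$$\mathbb P(n_m<N\pi_m/2)\le e^{-3\Lambda},\qquad\mathbb P\big(n_m>(1+\eta)N\pi_m\big)\le e^{-\Lambda}.$$
Outside an event of probability $\delta/3$, the labeling is admissible and $n_m/N\le(1+\eta)\pi_m$ for all $m$.

For $n>d$ i.i.d. points with any law of covariance $\Sigma$,
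$$\mathbb E\det S=\det\Sigma\prod_{k=1}^d(n-k).$$
To see this classical identity, write $n\det S=\det\sum_i(1,x_i)(1,x_i)^\top$ and use the Cauchy–Binet formula. Each of the $\binom n{d+1}$ squared minors has mean $(d+1)!\det\Sigma$.

Condition on an admissible labeling and apply Markov's inequality at level $e^{-\Lambda}$ in each cell. Use also $\log\nu-\mathbb E\log\chi^2_\nu\le2/\nu$. Outside a further event of probability $\delta/6$, every $m$ satisfies
$$\hat g_m\le\tfrac12\log\det(2\pi e\Sigma_m)+\frac\Lambda2+\frac d{n_m-d}\le e_m+D_m+\Lambda,$$
where the last step uses (6).

Finally, the variables $e_{z_i}$ are i.i.d. with mean $h(X)$ and variance at most $V$. With probability at least $1-\delta/2$, their average is at most $h(X)+\sqrt{2V/(N\delta)}$. Averaging the last display with weights $n_m/N$ completes the proof. $\square$

## B Bounding the Error of KNIFE

*Proof of Theorem 3.* The first inequality holds because the true parameter lies in $\Theta(\rho)$.

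For the second, put $T=N\rho/\delta\ge2$, so that $M,d\le T$. Let $E$ be the union of the balls around the true means with radius
$$R_1=\sqrt\rho\big(\sqrt d+\sqrt{2\log(2N/\delta)}\big).$$
All samples lie in $E$ with probability at least $1-\delta/2$. Set $\tau=1/(N\operatorname{vol}E)$. Every allowed kernel satisfies $\kappa_A(y)\le\rho^{d/2}e^{-|y|^2/(2\rho)}$. Hence there is $R_2\le T^C$ such that $\kappa_A(y)\le\tau$ whenever $|y|\ge R_2$.

For $|x-b|\le R_2+1$, the gradient of $\log\kappa_A(x-b)$ in $(b,A)$ has norm at most $T^C$. The means within distance $R_2$ of $E$ lie in $M$ balls of radius $R_1+R_2$. There is consequently a net of at most $T^{Cd^2}$ pairs such that every allowed $(b,A)$ has a net point $(b',A')$ with
$$\kappa_A(x-b)\le e^{1/N}\kappa_{A'}(x-b')+\tau\qquad\text{for all }x\in E.$$
If $b$ is farther than $R_2$ from $E$, any net point will do.

Round the weights up to multiples of $1/(MN)$. On $E$, every $\hat p(\cdot\,;\theta)$ is then bounded by one of at most $T^{CMd^2}$ nonrandom functions
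$$f=e^{1/N}\sum_mu'_m\kappa_{A'_m}(\cdot-b'_m)+\tau\mathbf 1_E,\qquad\int f\le e^{3/N}.$$
Each of them satisfies $\mathbb E\prod_if(x_i)/p(x_i)\le e^3$. By Markov's inequality and a union bound, all these products are at most $2e^3T^{CMd^2}/\delta$ with probability at least $1-\delta/2$. Take logarithms and divide by $N$. $\square$

## C Bounding the Minimax Risk

Assume (H). Since $C_0$ is large, $d$ exceeds any required constant and any required constant multiple of $\log M$. We use two standard reductions.

**Testing.** Take two priors on a class, and suppose that the induced laws of $\mathcal D$ are within $1/10$ in total variation (TV). Suppose that $|h_0-h_1|\ge g$, and that under prior $b\in\{0,1\}$ the entropy is within $g/5$ of $h_b$ with probability at least $9/10$. Then $\mathcal R\ge g/4$. Otherwise, choosing the $h_b$ nearest to the estimate would give a test whose two error probabilities sum to at most $0.7$, whereas the TV bound forces at least $0.9$.

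**Separation.** We build sources from centered cluster laws $q_j$ with weights $w_j$ and covariances at most $\rho I$. Cluster $j$ is translated by $jL$ along the first axis. If $J$ is the cluster label, then
$$h(X)=H(w)+\sum_jw_jh(q_j)-H(J|X).$$
By Chebyshev's and Fano's inequalities, $H(J|X)\to0$ as $L\to\infty$, uniformly over the $q_j$. We always take $L$ large enough to make this term negligible. When bounding TV we reveal the cluster labels, which can only increase it.

### C.1 Two Covariance Perturbations

In this subsection $d$ is even. For symmetric $\Delta$ with $\|\Delta\|_{\rm op}\le1$ and $0\le a\le1/2$, define
$$q_{a,\Delta}=\tfrac12\mathcal N(0,I+\sqrt a\,\Delta)+\tfrac12\mathcal N(0,I-\sqrt a\,\Delta).$$
We use two laws for $\Delta$.

- *Matrix type:* $\Delta=O\operatorname{diag}(I_{d/2},-I_{d/2})O^\top$, with $O$ uniform on $SO(d)$.
- *Scalar type:* $\Delta=\sqrt{2/(d+2)}\,I$.

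For the matrix type, orthogonal invariance together with $\operatorname{tr}\Delta=0$ and $\operatorname{tr}\Delta^2=d$ gives
$$\mathbb E\Delta_{ij}\Delta_{kl}=\frac d{(d-1)(d+2)}\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2d\delta_{ij}\delta_{kl}\Big).\tag{7}$$
Both types therefore satisfy
$$\mathbb E(\xi^\top\Delta\xi)^2=\frac2{d+2}|\xi|^4\qquad\text{for all }\xi\in\mathbb R^d.\tag{8}$$

Let $L_a$ be the density of $\mathbb E_\Delta q_{a,\Delta}^{\otimes n}$ with respect to the standard Gaussian measure on $\mathbb R^{nd}$. Norms and orthogonality below refer to $L^2$ of this measure.

**Lemma 8.** *There are universal constants $c_1\in(0,1/2]$ and $C_1$ with the following property. Let $n^*\ge d$, $n\le n^*$ and $a_1=c_1/\sqrt{n^*}$. For each type there are orthogonal functions $H_k$ such that*
$$L_a=\sum_{k\ge0}a^kH_k\quad(0\le a\le a_1),\qquad\sum_{k\ge0}a_1^{2k}\|H_k\|^2\le C_1.$$
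*The function $H_1$ is the same for both types.*

*Proof.* Let $\Delta'$ be an independent copy of $\Delta$, and put $R=\Delta\Delta'$. Gaussian integration gives
$$\|L_a\|^2=\mathbb E\Big[\tfrac12\det(I-aR)^{-1/2}+\tfrac12\det(I+aR)^{-1/2}\Big]^n.$$
Expand $-\frac12\log\det(I-aR)=\sum_{k\ge1}a^k\operatorname{tr}R^k/(2k)$. Let $\mathsf E$ and $\mathsf O$ be its even and odd parts, so that the bracket equals $e^{\mathsf E}\cosh\mathsf O$. Since $|\operatorname{tr}R^k|\le d$,
$$\mathsf E\le\tfrac14a^2|\operatorname{tr}R^2|+a^4d,\qquad|\mathsf O|\le\tfrac12a|\operatorname{tr}R|+a^3d.$$
Using $\cosh y\le e^{y^2/2}$ and $n^*\ge d$, we obtain for $a\le a_1$
$$\|L_a\|^2\le e^2\,\mathbb E\exp\Big(\frac{c_1^2}4\big(|\operatorname{tr}R^2|+(\operatorname{tr}R)^2\big)\Big).\tag{9}$$

For the scalar type, both traces lie in $[0,2]$. For the matrix type, condition on $\Delta'$. Then $\mathbb E\operatorname{tr}R=0$, and (7) gives
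$$\mathbb E\operatorname{tr}R^2=\frac{d(d-2)}{(d-1)(d+2)}\in[0,1].$$
Both traces are $4\sqrt d$-Lipschitz in $O$ for the Frobenius norm. An $\ell$-Lipschitz function $F$ on $SO(d)$ satisfies $\mathbb P(|F-\mathbb EF|>t)\le2e^{-cdt^2/\ell^2}$ (Meckes, 2019, Chapter 5). Both traces are thus sub-Gaussian with universal constants, and (9) is bounded for small $c_1$.

The Hermite coefficients of $L_a$ are, up to normalization, the Taylor coefficients of
$$(\xi_1,\dots,\xi_n)\mapsto\mathbb E\exp\sum_i\big(\xi_i^\top x_i-\tfrac12|\xi_i|^2\big)=\mathbb E_\Delta\prod_{i=1}^n\cosh\big(\tfrac12\sqrt a\,\xi_i^\top\Delta\xi_i\big),$$
where $(x_i)$ has law $\mathbb E_\Delta q_{a,\Delta}^{\otimes n}$. Only degrees $4k$ occur, and the part of degree $4k$ is proportional to $a^k$. This gives the orthogonal expansion, and Parseval's identity at $a_1$ gives the bound. The part of degree four is $\frac a8\sum_i\mathbb E(\xi_i^\top\Delta\xi_i)^2$. By (8), it is the same for both types. $\square$

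**Lemma 9.** *For every integer $K\ge2$ and every $a_0>0$, there are probability measures $\nu_0,\nu_1$ on $[0,a_0]$ whose moments of orders $2,\dots,K$ agree and whose means differ by at least $a_0/K^2$.*

*Proof.* By scaling, take $a_0=1$. If $P\in\operatorname{span}\{1,a^2,\dots,a^K\}$, then $a-P(a)$ has derivative one at zero. Markov's polynomial inequality gives $\sup_{[0,1]}|a-P(a)|\ge1/(2K^2)$.

By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation norm one that annihilates this span and has first moment at least $1/(2K^2)$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\nu_1$ and $\nu_0$. $\square$

### C.2 Proof of Theorem 4

**Upper bounds.** Let $p\in\mathcal G(\rho)$, and let $J$ be the component label. Then
$$-\log p(X)=-\log\kappa_{A_J}(X-b_J)-\log u_J+\log\mathbb P(J|X).$$
The first term has standard deviation at most $\frac d2\log\rho+\sqrt{d/2}$. Each of the other two has second moment at most $\log^2(eM)$, by concavity of $y\mapsto\log^2(ey)$ on $[1,\infty)$. Hence $\sqrt V\le Cd\log\rho$.

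Theorem 3 and Chebyshev's inequality now give the upper bound in (b), and the one in (a) for $r\le1$. For $r>1$, use (3) with the true parameter and $\delta=1/12$. Its weight condition holds because (H) implies $\Lambda\le d$.

**The term $d\log\rho/\sqrt N$.** Take two separated Gaussians with covariances $I$ and $\rho I$. Give them weights $(\frac12+t,\frac12-t)$ or $(\frac12-t,\frac12+t)$, where $t=c/\sqrt N$. For small $c$, both sources lie in $\mathcal G^+(\rho)$ and the sample laws are within $1/10$ in TV. As $L\to\infty$, the entropy difference tends to $td\log\rho$. This proves the term in both (a) and (b).

**The remaining term in (a).** If $M$ is bounded by a constant, this term is at most $Cd/\sqrt N$ and is already covered. So let $M$ be large. We may take $d$ even. For odd $d$, run the construction in $d-1$ coordinates with the same weights and append a standard Gaussian coordinate.

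Put
$$M'=\Big\lfloor\frac{M-1}2\Big\rfloor,\qquad K=\lceil2\log_2M\rceil,\qquad\bar n=\min\Big\{\frac NM,\frac{c_2d^2}{K^4}\Big\}.$$
Apply Lemma 8 with $n^*=2\bar n$, and Lemma 9 with $a_0=a_1/2\le1/4$. Choose the universal constant $c_2$ so small that
$$G:=\frac{da_0}{32K^2}\ge1.$$
For large $C_0$, (H) gives $\bar n\ge48d$.

The source has $M'$ separated clusters of weight $\bar n/N$ each. One further standard Gaussian cluster carries the remaining weight, which is at least $1/2$. Under prior $b\in\{0,1\}$, the $M'$ clusters have laws $q_{a,\Delta}$, drawn independently as follows:

- with probability $1/2$, $\Delta$ is of matrix type and $a\sim\nu_b$;
- with probability $1/2$, $\Delta$ is of scalar type and $a\sim\nu_{1-b}$.

There are at most $M$ Gaussian components. Their weights are at least $24d/N$, and their covariance eigenvalues lie in $[1/2,3/2]$. Both priors are therefore supported on $\mathcal G^+(2)$.

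*The sample laws are close.* The labels have the same law under both priors. Except with probability $Me^{-\bar n/3}$, each of the $M'$ clusters receives at most $n^*$ samples. For one such cluster, the difference between the two likelihood ratios is
$$\frac12\sum_{k\ge0}\Big(\int a^k\,d(\nu_1-\nu_0)\Big)\big(H_k^{\rm matrix}-H_k^{\rm scalar}\big).$$
The term $k=1$ vanishes by Lemma 8. The terms $k=0,2,\dots,K$ vanish by Lemma 9. For $k>K$, the moment difference is at most $2^{-k}a_1^k$ in absolute value. The $L^2$ norm of the sum is thus at most $2^{-K}\sqrt{C_1}$.

The clusters are independent given the labels. For large $M$, this yields
$$\mathrm{TV}\le Me^{-\bar n/3}+M2^{-K}\sqrt{C_1}\le1/10.$$

*The entropies differ.* The entropy of $q_{a,\Delta}$ exceeds the average entropy of its two components by a number in $[0,\log2]$. That average is $\frac d2\log(2\pi e)+\frac14\log\det(I-a\Delta^2)$. Consequently,
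$$h(q_{a,\Delta})=\frac d2\log(2\pi e)+\frac d4\log(1-a)\,\mathbf 1\{\text{matrix type}\}+\zeta,\qquad-\frac14\le\zeta\le\log2.$$
Expand $\log(1-a)$ and use Lemma 9. The mean cluster entropies under the two priors differ by at least
$$\frac d8\Big(\frac{a_0}{K^2}-2a_0^{K+1}\Big)-1\ge\frac{da_0}{16K^2}-1\ge G.$$

A cluster entropy ranges over an interval of length at most $da_0=32K^2G$. By Chebyshev's inequality, the average over the $M'$ clusters is within $G/10$ of its mean, except with probability $CK^4/M'$. This is at most $1/10$ for large $M$.

The testing reduction now applies with $g=M'\bar nG/N$ and gives
$$\mathcal R(\mathcal G^+(\rho))\ge c\,\frac{Md\sqrt{\bar n}}{NK^2}\ge c\min\Big\{\frac{\sqrt r}{K^2},\frac r{K^4}\Big\}.$$

**The remaining term in (b).** Take $M-1$ separated Gaussians of weight $d/(16N)$ each, and one standard Gaussian with the remaining weight. Each light component has covariance $P+t(I-P)$, where $P$ is an independent uniformly random projection of rank $k=\lceil d/2\rceil$. The two priors use $t=\rho^{-1}$ and $t=\rho^{-1/2}$. Their entropies differ by at least $cr\log\rho$.

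Except with probability $Me^{-d/48}$, every light component receives $n\le d/8$ samples. The joint law of these $n$ samples is rotation invariant, so it suffices to compare their Gram matrices. The Gram matrix has the law of $W+tW'$, where $W$ and $W'$ are independent $n\times n$ Wishart matrices with $k$ and $d-k$ degrees of freedom.

The density of $W$ on positive definite matrices is $f(w)\propto(\det w)^{(k-n-1)/2}e^{-\operatorname{tr}w/2}$. For $B\succeq0$, it satisfies $f(w-B)\le e^{\operatorname{tr}B/2}f(w)$. Hence
$$\mathrm{TV}(W+tW',W)\le\tfrac t2\,\mathbb E\operatorname{tr}W'\le td^2.$$
Since $\rho\ge N^4$, the two sample laws are within $Me^{-d/48}+2Md^2\rho^{-1/2}\le1/10$ in TV. The testing reduction completes the proof. $\square$

### C.3 Proof of Proposition 1

For some universal $c_0\in(0,1]$, there is a set $\mathcal P$ of at least $e^{c_0d^2}$ symmetric matrices with operator norm at most one and pairwise Frobenius distances at least $c_0\sqrt d$. Indeed, at least half of all symmetric sign matrices have norm at most $C\sqrt d$. Apply the Gilbert–Varshamov argument to these matrices and rescale.

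Put $n=\lceil2N/M\rceil$ and $t^2=c_0d/(8n)$. Let $\Delta$ be uniform on $\mathcal P$. Let $I_k$ be the mutual information between $\Delta$ and $k$ samples from $\mathcal N(0,I+t\Delta)$. Comparison with $\mathcal N(0,I)$ gives
$$I_n\le nt^2d=c_0d^2/8.$$

The empirical second-moment matrix of $\ell n$ samples has mean squared Frobenius error at most $5d^2/(\ell n)$. For a large universal integer $\ell$, it identifies $\Delta$ with probability at least $3/4$. Fano's inequality then gives $I_{\ell n}\ge c_0d^2/2$. The increments of $I_k$ are nonincreasing, so
$$I_{k+1}-I_k\ge cd^2/n\qquad\text{for all }k\le n.$$

Now take $M$ separated, equally weighted Gaussians with independent covariances of this form. Let $x_{N+1}$ be a new sample, and let $J_i$ be the label of $x_i$. The posterior predictive density minimizes the Bayes risk in KL divergence. That risk is therefore at least
$$I(\theta;x_{N+1}\mid\mathcal D)\ge I(\theta;x_{N+1}\mid\mathcal D,J_1,\dots,J_{N+1})-H(J_{N+1}\mid x_{N+1}).$$
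The last term tends to zero as the separation grows. With probability at least $1/2$, cluster $J_{N+1}$ contains at most $n$ of the earlier samples. The first term on the right is thus at least $cd^2/(2n)$, which is of order $r$. $\square$
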